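\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathscr H}
\newcommand{\BB}{\mathscr B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Levitin--Polyak well-posedness of typical split multivalued variational inequalities: a sharp dimension-free estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a typical solvable split multivalued variational inequality with monotone data and bounded constraint sets is Levitin--Polyak well-posed, and we determine how well conditioned it is. After a Gaussian perturbation of size $\sigma$ which preserves solvability, the condition number of a problem in $\R^n$ exceeds $t$ with probability at most $100\,w(C)/(\sigma t)$, where $w(C)$ is the Gaussian width of the first constraint set. The bound does not otherwise depend on the dimension, the mappings or the linear operator. It is sharp up to an absolute constant for every polytope and every $t$. The proof rests on a dimension-free maximal inequality for arbitrary monotone mappings. This inequality also extends the differentiability theorems of Alexandrov and Mignot to Gaussian measures on Hilbert spaces.
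\end{abstract}

\noindent\textbf{Keywords:} Split variational inequalities, Generic well-posedness, Monotone mappings, Gaussian width

\noindent\textbf{2020 MSC classification:} 49K40, 47J20, 47H05, 90C31, 46G12

\section{Introduction}

A minimization problem is well-posed in the sense of Tykhonov \cite{Ty} when all its minimizing sequences approach one and the same minimizer. Levitin and Polyak \cite{LP} asked for this also when the sequences are only asymptotically feasible, which leads to LP well-posedness. Lucchetti and Patrone \cite{LuP} carried well-posedness over to variational inequalities.

Censor, Gibali and Reich \cite{CGR} introduced the split variational inequality problem, in which a linear operator must map a solution of one variational inequality to a solution of another. LP well-posedness of split problems was studied in \cite{HF,DGR} and, for multivalued mappings, by Dey and Reich \cite{DR}. They characterized it by the shrinking of the approximate solution sets and, in finite dimensions under a boundedness assumption, by unique solvability. For stability of split feasibility problems, see also \cite{Ud}. The characterizations in \cite{DR} leave two questions open. How often is a split problem well-posed? How fast do its approximate solution sets shrink?

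Let $C$ and $Q$ be nonempty, closed and convex subsets of real Hilbert spaces $\HH_1$ and $\HH_2$. Let $A:\HH_1\to\HH_2$ be a bounded linear operator, and let $\BB_i:\HH_i\to2^{\HH_i}$, $f:\HH_1\to\R$ and $g:\HH_2\to\R$ be given. For a parameter $\pi=(p,q,b)$ in $X:=\HH_1\times\HH_2\times\HH_2$, we seek $(x,y)$ such that, for some $u\in\BB_1(x)$ and $v\in\BB_2(y)$,
\begin{equation}\label{P}
\begin{cases}
x\in C,\quad y\in Q,\quad y=Ax+b;\\
\ip{u-p}{x-x'}+f(x)-f(x')\le0\quad\forall x'\in C;\\
\ip{v-q}{y-y'}+g(y)-g(y')\le0\quad\forall y'\in Q.
\end{cases}\tag{SMVIP$_\pi$}
\end{equation}
After a translation in $\HH_2$, each of these problems has the form considered in \cite{DR}. A split problem is overdetermined, so the word ``typical'' has to refer to the \emph{solvable} problems.

For a single monotone variational inequality, qualitative answers are classical. The solution mapping is single-valued and continuous at a generic parameter \cite{Ke,Fi,PZ}. In $\R^n$ it is differentiable almost everywhere by Mignot's theorem \cite{Mi}, which extends Alexandrov's theorem on convex functions, and it satisfies variation estimates with constants depending on $n$ \cite{AA}. In infinite dimensions, well-posedness can fail almost surely \cite{MM}. Quantitative results belong to smoothed analysis \cite{ST}. Those closest to ours concern special classes, namely discrete linear optimization \cite{BV} and matrix games \cite{AS}.

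We answer both questions for monotone data. Our main tool is the following inequality. If $T$ is any monotone mapping on $\R^n$ with nonempty values in a bounded set $K$, and $\zeta$ is a standard Gaussian vector, then
\begin{equation}\label{main}
\PP\Big(\|x'-x\|\le t\|p'-\zeta\|\ \text{ for all }p'\in\R^n,\ x'\in T(p'),\ x\in T(\zeta)\Big)\ \ge\ 1-\frac{100}{t}\,\E\sup_{x\in K}\ip{\zeta}{x}.
\end{equation}
It gives a global error bound for a random solvable split problem, with the optimal constant up to an absolute factor. It also gives an explicit linear rate for the algorithm of \cite{BCGR}. In Hilbert spaces it yields almost sure Fr\'echet differentiability of monotone mappings along the Cameron--Martin space. Second derivatives of convex functions on infinite-dimensional spaces with measures were studied earlier in \cite{BG}. We are not aware of an earlier version of \eqref{main}, or of a differentiability theorem for monotone mappings with a remainder that is uniform over Cameron--Martin directions.

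Two ideas are borrowed. The use of the maximal ergodic theorem in place of covering arguments in high dimensions is due to Stein and Str\"omberg \cite{SS}. Ambrosio, Bru\`e and Trevisan \cite{ABT} used semigroup maximal functions to obtain dimension-free Lipschitz estimates for Sobolev functions. Their estimates compare two points which both avoid an exceptional set. For well-posedness the second point must be arbitrary, as $p'$ is in \eqref{main}.

Section~\ref{s2} lists the known results we use. Section~\ref{s3} describes the set of solvable problems. Section~\ref{s4} proves \eqref{main} and its consequences in Hilbert spaces. Section~\ref{s5} contains the well-posedness theorems, together with examples which show their sharpness. Section~\ref{s6} treats special cases.

\section{Preliminaries}\label{s2}

Let $\HH$ be a real Hilbert space. A mapping $T:\HH\to2^\HH$ is \emph{strict} if its values are nonempty. It is \emph{monotone} if $\ip{x-x'}{p-p'}\ge0$ whenever $x\in T(p)$ and $x'\in T(p')$. A mapping $G:\HH\to\HH$ is \emph{firmly nonexpansive} if $\ip{Gz-Gz'}{z-z'}\ge\|Gz-Gz'\|^2$ for all $z,z'$. We write $P_C$ for the metric projection onto $C$ and $N_C$ for the normal cone mapping.

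\begin{lemma}[see \cite{BC}]\label{basic}
\begin{enumerate}
\item If $T$ is maximal monotone, then $J=(I+T)^{-1}$ is defined on $\HH$, and $J$ and $I-J$ are firmly nonexpansive.
\item Continuous monotone mappings $\HH\to\HH$ and subdifferentials of proper lower semicontinuous convex functions are maximal monotone.
\item The sum of two maximal monotone mappings, one of which is strict, is maximal monotone.
\item A maximal monotone mapping with bounded domain is surjective.
\end{enumerate}
\end{lemma}

\begin{theorem}[\cite{Ke,Fi}]\label{kenderov}
A strict maximal monotone mapping on $\HH$ is single-valued and norm-to-norm upper semicontinuous at every point of a dense $G_\delta$ set.
\end{theorem}

Let $\gamma$ be the standard Gaussian measure on $\R^n$, let $\phi$ be its density, and let $\zeta$ have law $\gamma$. The \emph{Gaussian width} of a bounded set $K$ is $w(K):=\E\sup_{x\in K}\ip\zeta x$. It is unchanged by translations and by passing to the closed convex hull. Considering two-point subsets, we get
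\begin{equation}\label{diam}
\diam K\le\sqrt{2\pi}\,w(K).
\end{equation}
The \emph{Ornstein--Uhlenbeck semigroup} is given by
\[
O_\tau F(z):=\E F(\alpha z+\beta\zeta),\qquad \alpha=e^{-\tau},\quad\beta=\sqrt{1-\alpha^2}.
\]

\begin{theorem}[Hopf's maximal inequality]\label{hopf}
For every bounded Borel function $F\ge0$ and every $\lambda>0$,
\[
\gamma\Big\{z:\ \sup_{\tau>0}\frac1\tau\int_0^\tau O_sF(z)\,ds>\lambda\Big\}\le\frac1\lambda\int F\,d\gamma.
\]
\end{theorem}

For averages of the powers of a positive contraction of $L^1$ and $L^\infty$, this is in \cite[Section 1.6]{Kr}. The form above follows by applying that result to $O_{2^{-k}}$, passing to the limit in Riemann sums and using Fatou's lemma.

Now let $\HH$ be separable, and let $V$ be a positive semidefinite self-adjoint Hilbert--Schmidt operator on $\HH$. Choose an orthonormal basis with $Ve_k=\sigma_ke_k$ and independent standard normal variables $\zeta_k$. Put
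\begin{equation}\label{xi}
\xi:=\sum_k\sigma_k\zeta_ke_k,\qquad w_V(K):=\E\sup_{x\in K}\ip\xi x\le\|V\|_{HS}\diam K.
\end{equation}
Every centered Gaussian vector in $\HH$ has the law of such a $\xi$, and $V(\HH)$ is its Cameron--Martin space. Let $E_n=\operatorname{span}\{e_1,\dots,e_n\}$ and $E=\bigcup_nE_n$. Let $P_n$ be the orthogonal projection onto $E_n$, and let $P_n^\perp=I-P_n$.

Maximal monotone mappings have closed graphs. The events defined below in terms of such mappings arise by countable set operations from projections of Borel sets, so they are universally measurable.

\section{Solvable split multivalued variational inequality problems}\label{s3}

Whenever we consider \eqref{P}, we make the following assumptions. The mappings $\BB_1,\BB_2$ are strict and maximal monotone, and $f,g$ are convex and continuous. The sets $C,Q$ are bounded, and all elements of $(\BB_1+\partial f)(C)$ and $(\BB_2+\partial g)(Q)$ have norm at most some number $\ell$. Such an $\ell$ exists automatically if $C$ and $Q$ are compact. No Hausdorff continuity of $\BB_1$ or $\BB_2$ is required.

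For $\epsilon\ge0$, let $S_\pi(\epsilon)$ consist of all $(x,y)$ for which there are $u\in\BB_1(x)$ and $v\in\BB_2(y)$ with
\[
\begin{cases}
d(x,C)\le\epsilon,\quad d(y,Q)\le\epsilon,\quad\|y-Ax-b\|\le\epsilon;\\
\ip{u-p}{x-x'}+f(x)-f(x')\le\epsilon\quad\forall x'\in C;\\
\ip{v-q}{y-y'}+g(y)-g(y')\le\epsilon\quad\forall y'\in Q.
\end{cases}
\]
The solution set is $S_\pi:=S_\pi(0)$. We also put
\[
S_\pi(\delta,\epsilon):=\bigcup_{\|\tilde\pi-\pi\|\le\delta}S_{\tilde\pi}(\epsilon),\qquad\mathcal P:=\{\pi\in X:S_\pi\ne\emptyset\}.
\]

\begin{definition}
Problem \eqref{P} is \emph{LP well-posed} if it has a unique solution, and $(x_n,y_n)$ converges to this solution whenever $(x_n,y_n)\in S_{\pi_n}(\epsilon_n)$, $\pi_n\to\pi$ and $\epsilon_n\to0$.
\end{definition}

\begin{remark}\label{rem}
As in \cite[Section 6]{DR}, this holds exactly when $\pi\in\mathcal P$ and $\diam S_\pi(\delta,\delta)\to0$ as $\delta\to0$.
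\end{remark}

By Lemma~\ref{basic}, $M_1:=\BB_1+\partial f+N_C$ and $M_2:=\BB_2+\partial g+N_Q$ are maximal monotone. The subdifferential sum rule shows that
\begin{equation}\label{incl}
(x,y)\in S_\pi\iff p\in M_1(x),\quad q\in M_2(y),\quad y=Ax+b.
\end{equation}
A variant of Minty's parametrization provides global coordinates on $\mathcal P$. Define
\[
\Lambda(p,q,b):=(p+A^*q,\ q+b).
\]

\begin{lemma}\label{chart}
The set $\mathcal P$ is closed, and $\Lambda$ maps it homeomorphically onto $\HH_1\times\HH_2$. Let $\Pi$ be the inverse homeomorphism. For each $c\in\HH_2$ there is a strict maximal monotone mapping $T_c$ on $\HH_1$, with values in $C$, such that
\[
S_\pi=\{(x,Ax+b):x\in T_c(r)\}\qquad\text{for }\pi=(p,q,b)=\Pi(r,c).
\]
\end{lemma}

\begin{proof}
Put $Y=I-(I+M_2)^{-1}$, so that $q=Y(z)$ if and only if $q\in M_2(z-q)$. The mapping $x\mapsto M_1(x)+A^*Y(Ax+c)$ is maximal monotone and has domain $C$. Its inverse $T_c$ is therefore maximal monotone and strict. If $\Lambda\pi=(r,c)$, then \eqref{incl} becomes
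\[
y=Ax+b,\qquad q=Y(Ax+c),\qquad r-A^*q\in M_1(x).
\]
Hence every solution has $x\in T_c(r)$. Conversely, each $x\in T_c(r)$ gives a solution for the parameter $(r-A^*q,q,c-q)$, where $q=Y(Ax+c)$.

Take two solvable parameters and a solution for each, and denote differences by $\Delta$. Monotonicity of $M_1$ and $M_2$ gives $\ip{\Delta p}{\Delta x}+\ip{\Delta q}{A\Delta x+\Delta b}\ge0$, that is,
\begin{equation}\label{holder}
\|\Delta q\|^2\le\ip{\Delta r}{\Delta x}+\ip{\Delta q}{\Delta c}.
\end{equation}
Thus $\|\Delta q\|^2\le2\|\Delta r\|\diam C+\|\Delta c\|^2$. So $q$, and with it $\pi$, is determined by $(r,c)$ and depends on it continuously. Finally, $\mathcal P=\{\pi:\Pi(\Lambda\pi)=\pi\}$ is closed.
\end{proof}

The next lemma compares approximate solutions of an arbitrary problem, solvable or not, with the graph of $T_c$.

\begin{lemma}\label{test}
Let $c\in\HH_2$, $\tilde\pi=(\tilde p,\tilde q,\tilde b)\in X$, $(\tilde r,\tilde c)=\Lambda\tilde\pi$ and $(x,y)\in S_{\tilde\pi}(\epsilon)$. Put $\bar x=P_Cx$, $\bar y=P_Qy$, $m=\tilde c-c+\bar y-A\bar x-\tilde b$ and
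\begin{equation}\label{eta}
\eta:=2\epsilon+(\ell+\|\tilde p\|)\,d(x,C)+(\ell+\|\tilde q\|)\,d(y,Q)+\tfrac14\|m\|^2.
\end{equation}
Then
\begin{equation}\label{enl}
\ip{r'-\tilde r}{\bar x-x'}\le\eta\qquad\text{for all }r'\in\HH_1\text{ and }x'\in T_c(r').
\end{equation}
Moreover,
\begin{equation}\label{eta2}
\eta\le(2+2\ell+\|\tilde p\|+\|\tilde q\|)\,\epsilon+\tfrac14\big(\|\tilde c-c\|+(2+\|A\|)\epsilon\big)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $(p',q',b')=\Pi(r',c)$ and $y'=Ax'+b'$. Write $p'=a+\nu$ with $a\in\BB_1(x')+\partial f(x')$ and $\nu\in N_C(x')$. The definition of $S_{\tilde\pi}(\epsilon)$, the monotonicity of $\BB_1$ and the convexity of $f$ give $\ip{a-\tilde p}{x-x'}\le\epsilon$. Since $\|a\|\le\ell$ and $\ip\nu{\bar x-x'}\le0$, we get
\[
\ip{p'-\tilde p}{\bar x-x'}\le\epsilon+(\ell+\|\tilde p\|)\,d(x,C).
\]
In the same way,
\[
\ip{q'-\tilde q}{\bar y-y'}\le\epsilon+(\ell+\|\tilde q\|)\,d(y,Q).
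\]
We have $\bar y-y'=A(\bar x-x')+(q'-\tilde q)+m$. So the two left-hand sides add up to
\[
\ip{r'-\tilde r}{\bar x-x'}+\|q'-\tilde q\|^2+\ip{q'-\tilde q}{m}\ \ge\ \ip{r'-\tilde r}{\bar x-x'}-\tfrac14\|m\|^2.
\]
This proves \eqref{enl}. The triangle inequality gives \eqref{eta2}.
\end{proof}

\section{Dimension-free estimates for monotone mappings}\label{s4}

\begin{definition}
For $T:\HH\to2^\HH$ and a bounded self-adjoint operator $V$, let $\kappa_{T,V}(r)\in[0,\infty]$ be the infimum of all $t\ge0$ such that
\[
\|V(x'-x)\|\le t\|h\|\qquad\text{for all }h\in\HH,\ x\in T(r),\ x'\in T(r+Vh).
\]
We write $\kappa_T$ for $\kappa_{T,I}$.
\end{definition}

\begin{theorem}\label{max}
Let $T$ be a strict monotone mapping on $\R^n$ with values in a bounded set $K$. Then, for every $t>0$, the set $\{\kappa_T>t\}$ has outer $\gamma$-measure at most $100\,w(K)/t$.
\end{theorem}

\begin{proof}
We may assume that $K$ is compact and convex and that $0\in K$. Let $\tilde T$ be a maximal monotone extension of $T$. If $x\in\tilde T(p)$, $e\in\R^n$ and $x'\in T(p+e)$, then $\ip xe\le\ip{x'}e$. Hence $x\in K$. Since $\kappa_T\le\kappa_{\tilde T}$, we may assume that $T$ is maximal monotone.

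Put $K_t=t^{-1}K$ and $\delta=w(K_t)=w(K)/t$. There is nothing to prove unless $\delta\le1/100$. In that case \eqref{diam} gives $(\diam K_t)^2<0.001$. Define
\[
J=(I+t^{-1}T)^{-1},\qquad G=I-J,\qquad W(z)=\max_{k,k'\in K_t}\ip{k-k'}{z}.
\]
The mapping $G$ is firmly nonexpansive and takes values in $K_t$. Its divergence $F$ exists almost everywhere and satisfies $0\le F\le n$. Gaussian integration by parts and the definition of the width give
\begin{equation}\label{L1}
\int F\,d\gamma=\int\ip{z}{Gz}\,d\gamma(z)\le\delta,\qquad\int W\,d\gamma=2\delta.
\end{equation}
Consider the Borel set
\[
Z=\big\{z:\ W(z)\le0.041\ \text{ and }\ \|Gz'-Gz\|>\tfrac12\|z'-z\|\text{ for some }z'\big\}.
\]

\emph{Step 1. Reduction to $Z$.} Suppose that $\kappa_T(p)>t$ and $W(p)\le0.04$. Choose $p'$, $x\in T(p)$ and $x'\in T(p')$ with $\|x'-x\|>t\|p'-p\|$. For $z=p+x/t$ and $z'=p'+x'/t$ we have $Jz=p$, $Gz=x/t$ and $Gz'=x'/t$. Therefore $\|z'-z\|<2\|Gz'-Gz\|$. Also $W(z)\le W(p)+(\diam K_t)^2\le0.041$. Thus
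\begin{equation}\label{cover}
\{\kappa_T>t\}\subset\{W>0.04\}\cup J(Z).
\end{equation}
By \eqref{L1}, the first set on the right has measure at most $50\delta$. Since $0\in K_t$,
\[
\phi(Jz)=\phi(z-Gz)\le\phi(z)e^{\ip{z}{Gz}}\le\phi(z)e^{W(z)}.
\]
As $J$ is nonexpansive, the area formula yields
\begin{equation}\label{area}
\gamma(J(Z))\le\int_Z\phi(Jz)\,dz\le e^{0.041}\gamma(Z).
\end{equation}

\emph{Step 2. The semigroup detects every point of $Z$.} Fix $z\in Z$ and a corresponding point $z'$. Put $h=z'-z$, $v=Gz'-Gz$ and $\rho=\|v\|$. Then $\|h\|<2\rho$ and $0<\rho\le\diam K_t<1/3$. Let $\tau>0$, let $\alpha,\beta$ be as in the definition of $O_\tau$, and put
\[
U=G(\alpha z+\beta\zeta)-Gz.
\]
Both $U$ and $U-v$ belong to $K_t-K_t$. Comparing the point $\alpha z+\beta\zeta$ with $z$ and with $z'$, we obtain from firm nonexpansivity that
\[
\ip{U}{\beta\zeta-(1-\alpha)z}\ge0,\qquad
\ip{U-v}{\beta\zeta-(1-\alpha)z-h}\ge\|U-v\|^2.
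\]
Note that $\|U-v\|^2+\ip{U-v}h\ge-\|h\|^2/4\ge-\rho^2$. Hence the two inequalities together give
\begin{equation}\label{key}
\beta\ip U\zeta+(1-\alpha)W(z)\ \ge\ \max\{0,\ \beta\ip v\zeta-\rho^2\}.
\end{equation}
Gaussian integration by parts shows that $\E\ip U\zeta=\beta\,O_\tau F(z)$. Take expectations in \eqref{key}, divide by $\beta^2$ and use $1-\alpha\le\beta^2$. The result is
\begin{equation}\label{detect}
O_\tau F(z)+W(z)\ge\psi(\rho/\beta),\qquad\text{where }\psi(u):=u\,\E\max\{0,\zeta_1-u\}.
\end{equation}
For $u\in[0,1]$,
\[
\psi''(u)=\frac{u\,e^{-u^2/2}}{\sqrt{2\pi}}-2\,\PP(\zeta_1>u)<0.25-0.31<0.
\]
Also $\psi(1/3)=0.084\ldots$ and $\psi(1)=0.083\ldots$. So $\psi\ge0.08$ on $[1/3,1]$, and \eqref{detect} gives $O_\tau F(z)\ge0.039$ whenever $\rho\le\beta\le3\rho$.

\emph{Step 3. Conclusion.} The condition $\rho\le\beta\le3\rho$ means that $\tau_1\le\tau\le\tau_2$, where $\tau_1=-\frac12\log(1-\rho^2)$ and $\tau_2=-\frac12\log(1-9\rho^2)$. By convexity, $\tau_2\ge9\tau_1$. Since $F\ge0$,
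\[
\frac1{\tau_2}\int_0^{\tau_2}O_\tau F(z)\,d\tau\ge\frac89\cdot0.039>\frac1{30}.
\]
Theorem~\ref{hopf} and \eqref{L1} now give $\gamma(Z)\le30\delta$. By \eqref{cover} and \eqref{area},
\[
\gamma\{\kappa_T>t\}\le50\delta+30e^{0.041}\delta\le100\delta.\qedhere
\]
\end{proof}

Because the constant is absolute, the inequality passes to infinite dimensions.

\begin{theorem}\label{maxH}
Let $T$ be a maximal monotone mapping on a separable Hilbert space $\HH$, with values in a bounded set $K$. Let $V$ and $\xi$ be as in \eqref{xi}. Then, for all $r_0\in\HH$ and $t>0$,
\[
\PP\big(\kappa_{T,V}(r_0+\xi)>t\big)\le100\,w_V(K)/t.
\]
\end{theorem}

\begin{proof}
The mapping $T$ is strict by Lemma~\ref{basic}. Write $r=r_0+\xi=\chi+Va$, where $\chi=r_0+P_n^\perp\xi$ and $a=\sum_{k\le n}\zeta_ke_k$ are independent. For fixed $\chi$, the mapping $a\mapsto P_nVT(\chi+Va)$ is strict and monotone on $E_n$. Its values lie in $P_nVK$, whose width is at most $w_V(K)$ by Jensen's inequality. Put $\kappa_n=\kappa_{T,P_nV}(r)$. Theorem~\ref{max} and Fubini's theorem give $\PP(\kappa_n>t)\le100\,w_V(K)/t$. The sequence $\kappa_n$ is nondecreasing, so the same bound holds for $\sup_n\kappa_n$.

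Suppose that $\sup_n\kappa_n\le t$. Then the inequality defining $\kappa_{T,V}(r)$ holds for all $h\in E$. Let $h\in\HH$, $x\in T(r)$ and $x'\in T(r+Vh)$. Given a unit vector $e$ and $s>0$, choose $h_j\in E$ with $h_j\to h+se$, and choose $x_j\in T(r+Vh_j)$. The points $x_j$ are bounded and $\ip{V(x_j-x')}{h_j-h}\ge0$. Therefore
\[
\ip{V(x'-x)}{e}\le\limsup_j\ip{V(x_j-x)}e\le t\|h+se\|.
\]
Letting $s\to0$ and taking the supremum over $e$, we obtain $\kappa_{T,V}(r)\le t$.
\end{proof}

\begin{theorem}\label{diff}
Under the assumptions of Theorem~\ref{maxH}, the point $r=r_0+\xi$ almost surely has the following property. There is a compact linear operator $D:\HH\to\HH$ such that
\[
\sup\big\{\|V(x'-x)-Dh\|:\ x\in T(r),\ x'\in T(r+Vh)\big\}=o(\|h\|)\qquad\text{as }\|h\|\to0.
\]
\end{theorem}

\begin{proof}
Put $\Phi(h)=VT(r+Vh)-VT(r)$. We first show that the following hold almost surely.
\begin{enumerate}
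\item[(a)] There is $\kappa<\infty$ such that $\|v\|\le\kappa\|h\|$ for all $h$ and $v\in\Phi(h)$. In particular, $VT(r)$ is a singleton and $\Phi$ is monotone.
\item[(b)] There are numbers $\mu_n\to0$ such that $\|P_n^\perp v\|\le\mu_n\|h\|$ for all $h\in E_n^\perp$ and $v\in\Phi(h)$.
\item[(c)] For each $n$, the restriction of $\Phi$ to $E_n$ is differentiable at $0$, uniformly over its values.
\end{enumerate}
Property (a) follows from Theorem~\ref{maxH}. For (b), let $\mu_n=\kappa_{T,P_n^\perp V}(r)$. Applying Theorem~\ref{maxH} to $P_n^\perp V$, conditionally on $P_n\xi$, we get
\[
\PP(\mu_n>t)\le100\,t^{-1}\|P_n^\perp V\|_{HS}\diam K\to0.
\]
The sequence $\mu_n$ is nonincreasing, so it tends to zero almost surely.

For (c), fix $\chi=r_0+P_n^\perp\xi$ and put $\Psi(a)=VT(\chi+Va)$ for $a\in E_n$. For almost every $\chi$, the sets $\Omega_m=\{a\in E_n:\kappa_{T,V}(\chi+Va)\le m\}$, $m\in\mathbb N$, cover almost all of $E_n$. On $\Omega_m$ the mapping $\Psi$ is single-valued and $m$-Lipschitz. By the theorems of Kirszbraun and Rademacher for Hilbert space valued mappings \cite{BL}, this restriction has a Lipschitz extension $\Psi_m:E_n\to\HH$ which is differentiable almost everywhere. Let $a\in\Omega_m$ be a density point of $\Omega_m$ at which $\Psi_m$ is differentiable. As $a'\to a$, there are $a''\in\Omega_m$ with $\|a''-a'\|=o(\|a'-a\|)$. Every element of $\Psi(a')$ lies within $m\|a'-a''\|$ of $\Psi_m(a'')$. Hence $\Psi$ is differentiable at $a$, and Fubini's theorem gives (c).

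Fix $r$ with these properties. The derivatives in (c) are restrictions of one linear operator $D$ with $\|D\|\le\kappa$. For positive numbers $t_j\to0$, put $\Phi_j(h)=\Phi(t_jh)/t_j$. These mappings are monotone and satisfy (a) and (b), and $\Phi_j(a)\to Da$ for $a\in E$. We claim that
\begin{equation}\label{claim}
h_j\rightharpoonup h\ \text{ and }\ v_j\in\Phi_j(h_j)\quad\Longrightarrow\quad\|v_j-Dh\|\to0.
\end{equation}
Passing to subsequences, we may assume that $v_j\rightharpoonup v$. Fix $\lambda>0$ and put $y_j=h_j-h+\lambda(v_j-v)$, so that $y_j\rightharpoonup0$. Let $R$ bound both $\|y_j\|$ and $\lambda\|v_j-v\|$. Fix $n$ and choose $u_j\in\Phi_j(P_n^\perp y_j)$. Then $\|u_j\|\le\kappa R$ and $\|P_n^\perp u_j\|\le\mu_nR$.

Monotonicity at the points $P_n^\perp y_j$ and $a\in E$ gives
\begin{equation}\label{weak}
\limsup_j\ip{u_j}a\le\mu_nR^2+\kappa\|a\|^2.
\end{equation}
By density, \eqref{weak} holds for all $a\in\HH$. Since $P_ny_j\to0$, monotonicity at the points $h_j$ and $P_n^\perp y_j$ gives
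\[
\lambda\ip{v_j-u_j}{v_j-v}\le\ip{v_j-u_j}h+o(1).
\]
Here $\ip{P_nu_j}{v_j-v}\to0$. Using \eqref{weak} with $a=-h$, we conclude that
\[
\lambda\limsup_j\|v_j-v\|^2\le\ip vh+\kappa\|h\|^2+2\mu_nR^2.
\]
Let first $n\to\infty$ and then $\lambda\to\infty$. It follows that $v_j\to v$ strongly. Monotonicity now gives $\ip{v-Da}{h-a}\ge0$ for all $a\in E$, and hence for all $a\in\HH$. Taking $a=h-se$ with $e\in\HH$ and letting $s\downarrow0$, we get $v=Dh$. This proves \eqref{claim}.

If $h_j\in E$ and $h_j\rightharpoonup h$, then by (c) we can choose $t_j\to0$ so that $\Phi_j(h_j)$ lies within $1/j$ of $Dh_j$. By \eqref{claim}, $Dh_j\to Dh$. Since $E$ is dense, $D$ is compact. Finally, let $t_j\to0$ be arbitrary, $\|h_j\|=1$ and $v_j\in\Phi_j(h_j)$. Along every weakly convergent subsequence of $\{h_j\}$, both $v_j$ and $Dh_j$ converge to the same limit. Hence $v_j-Dh_j\to0$, which is the assertion.
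\end{proof}

\section{Typical well-posedness for \eqref{P}}\label{s5}

We begin with Baire category, for which no separability is needed.

\begin{theorem}\label{generic}
The parameters $\pi$ for which \eqref{P} is LP well-posed form a dense $G_\delta$ subset of the complete metric space $\mathcal P$.
\end{theorem}

\begin{proof}
For each $k$, the set of $\pi\in\mathcal P$ such that $\diam S_\pi(\delta,\delta)<1/k$ for some $\delta>0$ is open in $\mathcal P$. By Remark~\ref{rem}, only density remains to be proved. By Lemma~\ref{chart} and Theorem~\ref{kenderov}, it suffices to treat $\pi=\Pi(r,c)$ when $T_c(r)=\{x^*\}$ and
\[
\omega(s):=\sup\{\|x'-x^*\|:\ x'\in T_c(r'),\ \|r'-r\|\le s\}\to0\quad\text{as }s\to0.
\]
Let $(x,y)\in S_{\tilde\pi}(\epsilon)$. Apply \eqref{enl} with $r'=r+se$, where $e$ is a unit vector in the direction of $P_Cx-x^*$. This gives
\[
\|P_Cx-x^*\|\le\omega(s)+s^{-1}\big(\eta+\|\tilde r-r\|\diam C\big).
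\]
By \eqref{eta2}, the last term tends to zero as $\tilde\pi\to\pi$ and $\epsilon\to0$. Since $s>0$ is arbitrary, $P_Cx\to x^*$. Therefore $x\to x^*$ and $y\to Ax^*+b$.
\end{proof}

\begin{example}
The shift $b$ cannot be omitted. Let $\HH_1=\HH_2=\R^2$, $A=I$, $\BB_1=\BB_2=0$ and $f=g=0$. Put $L=\{0\}\times[-1,1]$. Let $C$ and $Q$ be the closed $1$-neighborhoods of $L-e_1$ and $L+e_1$. Then $C\cap Q=L$, and at every point of $L$ we have $N_C=\R_+e_1$ and $N_Q=-\R_+e_1$. So \emph{every} solvable problem with $b=0$ has a segment of solutions.

Monotonicity cannot be omitted either. Let $\HH_2=\{0\}$, $C=[-1,1]$, $f=0$ and $\BB_1(x)=-x$. For all $|p|<1$, the points $-1$, $-p$ and $1$ are solutions.
\end{example}

We now come to the main result on split problems. Starting from any solvable problem, we add Gaussian noise to its coordinate $r$.

\begin{theorem}\label{random}
Let $\HH_1$ be separable, and let $V$ and $\xi$ be as in \eqref{xi}, with $V$ injective. Let $\pi_0=(p_0,q_0,b_0)=\Pi(r_0,c)$ be any solvable parameter. Put $r=r_0+\xi$ and $\pi=(p,q,b)=\Pi(r,c)$. Then
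\[
p-p_0=\xi-A^*(q-q_0),\qquad\E\|q-q_0\|^2=\E\|b-b_0\|^2\le w_V(C).
\]
Moreover, there is a random variable $\kappa$ with
\[
\PP(\kappa>t)\le100\,w_V(C)/t\qquad\forall t>0
\]
such that the following statements hold almost surely.
\begin{enumerate}
\item Problem \eqref{P} has a unique solution $(x^*,y^*)$.
\item For all $\tilde\pi\in X$, $\epsilon\ge0$ and $(x,y)\in S_{\tilde\pi}(\epsilon)$, in the notation of Lemma~\ref{test},
\begin{align}
\|V(P_Cx-x^*)\|^2&\le4\kappa\big(\eta+\|\tilde r-r\|\diam C\big),\label{b1}\\
\|V(P_Cx-x^*)\|&\le2\sqrt{\kappa\eta}+6\kappa\|V^{-1}(\tilde r-r)\|\qquad\text{if }\tilde r-r\in V(\HH_1).\label{b2}
\end{align}
\item The mapping $h\mapsto\{Vx:(x,y)\in S_{\Pi(r+Vh,c)}\}$ is Fr\'echet differentiable at $h=0$.
\item If $C$ is compact, then \eqref{P} is LP well-posed.
\end{enumerate}
\end{theorem}

\begin{proof}
The definition of $\Lambda$ gives the formula for $p-p_0$ and shows that $b-b_0=q_0-q$. Fix $x_0\in T_c(r_0)$. By \eqref{holder}, $\|q-q_0\|^2\le\sup_{x\in C}\ip\xi{x-x_0}$, and the right-hand side has mean $w_V(C)$.

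Put $\kappa=\kappa_{T_c,V}(r)$. Theorem~\ref{maxH} gives the tail bound, so $\kappa<\infty$ almost surely. Since $V$ is injective, $T_c(r)$ is then a singleton $\{x^*\}$. This proves the first statement. The third is Theorem~\ref{diff}.

For the second, fix $t>\kappa$ and put $\bar x=P_Cx$, $\rho=\|V(\bar x-x^*)\|$ and $h=V(\bar x-x^*)/(2t)$. Choose $x'\in T_c(r+Vh)$. Then $\|V(x'-x^*)\|\le t\|h\|=\rho/2$. Using \eqref{enl} with $r'=r+Vh$, we get
\[
\frac{\rho^2}{4t}\le\ip{h}{V(\bar x-x')}\le\eta+\ip{\tilde r-r}{\bar x-x'}.
\]
The last inner product is at most $\|\tilde r-r\|\diam C$. If $\tilde r-r=Va$, it is also at most $\frac32\rho\|a\|$. In that case $\rho^2\le4t\eta+6t\|a\|\rho$, and so $\rho\le2\sqrt{t\eta}+6t\|a\|$. Letting $t\downarrow\kappa$, we obtain \eqref{b1} and \eqref{b2}.

If $C$ is compact, then $V$ is a homeomorphism of $C$ onto $V(C)$. The fourth statement then follows from \eqref{b1} and \eqref{eta2}.
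\end{proof}

\begin{corollary}\label{finite}
Let $\HH_1=\R^n$, $V=\sigma I$ with $\sigma>0$, and $0<\theta<1$. Put
\[
k:=\frac{100\,w(C)}{\sigma\theta}.
\]
With probability at least $1-\theta$, problem \eqref{P} has a unique solution $(x^*,y^*)$ and
\begin{equation}\label{b3}
\|P_Cx-x^*\|\le2\sqrt{k\eta}+6k\|\tilde r-r\|
\end{equation}
for all $\tilde\pi\in X$, $\epsilon\ge0$ and $(x,y)\in S_{\tilde\pi}(\epsilon)$. In particular, $\diam S_\pi(\delta,\epsilon)=O(\delta+\sqrt\epsilon)$ as $(\delta,\epsilon)\to(0,0)$. Also, $\|x-x^*\|^2\le8k\epsilon$ for every $(x,y)\in S_\pi(\epsilon)\cap(C\times Q)$ with $y=Ax+b$.
\end{corollary}

\begin{proof}
Here $w_V(C)=\sigma w(C)$, so $\kappa\le\sigma^2k$ with probability at least $1-\theta$. Dividing \eqref{b2} by $\sigma$ gives \eqref{b3}. The remaining assertions follow from \eqref{eta2} and \eqref{eta}, respectively.
\end{proof}

\begin{example}\label{sharp}
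Corollary~\ref{finite}, and hence Theorem~\ref{max}, is sharp for every polytope. Let $C\subset\R^n$ be a polytope with more than one point, translated so that $0\in C$. Take $\HH_2=\{0\}$, $\BB_1=0$, $f=0$ and $\pi_0=0$. The problem is then to maximize $\ip{\sigma\zeta}{x}$ over $C$. Let $\mathcal G_t$ be the event that some solution $x^*$ satisfies $\|x-x^*\|^2\le t\epsilon$ for all $\epsilon\ge0$ and all $x\in C$ with $(x,0)\in S_\pi(\epsilon)$. We claim that
\[
\frac19\min\Big\{1,\frac{2w(C)}{\sigma t}\Big\}\le1-\PP(\mathcal G_t)\le\frac{800\,w(C)}{\sigma t}\qquad\forall t>0.
\]
The upper bound follows from Corollary~\ref{finite}. For the lower bound we use a change of variables similar to those used for the Wills functional \cite{Vi}. Put $s=2/(\sigma t)$. On $\mathcal G_t$ the solution is a vertex $v$, and $\ip\zeta{v-v'}\ge\frac s2\|v-v'\|^2$ for all vertices $v'$. Equivalently, $\zeta-sv\in L_v$, where $L_v$ is the set of $z$ for which $v$ maximizes $\ip z\cdot+\frac s2\|\cdot\|^2$ over the vertices. The sets $L_v$ partition $\R^n$ up to a null set. Therefore
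\[
\PP(\mathcal G_t)\le\sum_v\int_{L_v}\phi(z+sv)\,dz=\E\exp\Big(-\max_v\big(s\ip\zeta v+\tfrac{s^2}2\|v\|^2\big)\Big)\le\E e^{-Y},
\]
where $Y=s\max_{x\in C}\ip\zeta x\ge0$. Put $m=\E Y=sw(C)$. The Gaussian Poincar\'e inequality and \eqref{diam} give $\E Y^2\le m^2+s^2(\diam C)^2\le8m^2$. By the Cauchy--Schwarz inequality,
\[
1-\PP(\mathcal G_t)\ge\E\frac Y{1+Y}\ge\frac{m^2}{\E(Y+Y^2)}\ge\frac m{1+8m}\ge\frac19\min\{1,m\}.
\]
\end{example}

\begin{example}
Compactness is needed in the last statement of Theorem~\ref{random}, so $V$ cannot be removed from \eqref{b1}. Let $C$ be the unit ball of $\HH_1=\ell_2$, and let $\HH_2=\{0\}$, $\BB_1=0$ and $\pi_0=0$. Choose a compact set $K\ni0$ with $\PP(\xi\in K)\ge1-\theta$, and put $f(x)=\max_{a\in K}\ip ax$. For $p\in K$, the function $f-\ip p\cdot$ is nonnegative, vanishes at $0$ and tends to zero along any orthonormal sequence. Thus the problem fails to be LP well-posed with probability at least $1-\theta$, although Theorem~\ref{generic} applies to it. A stronger phenomenon of this kind was found in \cite{MM}.
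\end{example}

The error bound \eqref{b3} gives a global linear rate for the algorithm of Byrne, Censor, Gibali and Reich \cite{BCGR}.

\begin{corollary}
In Corollary~\ref{finite}, suppose that $\|A\|\le1$ and $k>0$. Put $J_1=(I+M_1-p)^{-1}$ and $J_2=(I+M_2-q)^{-1}$. With probability at least $1-\theta$, for every starting point the iteration
\[
y_j=J_2(Ax_j+b),\qquad v_j=Ax_j+b-y_j,\qquad x_{j+1}=J_1(x_j-A^*v_j)
\]
satisfies
\[
\|x_{j+1}-x^*\|^2\le\Big(1+\frac1{2(\sqrt k+6k)^2}\Big)^{-1}\|x_j-x^*\|^2\qquad\forall j\ge0.
\]
\end{corollary}

\begin{proof}
Put $d_j=x_j-x_{j+1}$ and $u_j=d_j-A^*v_j$. The mappings $I-J_2$ and $J_1$ are firmly nonexpansive, $J_2y^*=y^*$ and $J_1x^*=x^*$. Hence
\[
\|x_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\|v_j\|^2-\|u_j\|^2\le\|x_j-x^*\|^2-\tfrac12\|d_j\|^2.
\]
By \eqref{incl}, the pair $(x_{j+1},y_j)$ solves the problem with $\tilde\pi=(p+u_j,\ q+v_j,\ b-v_j+Ad_j)$. For this parameter, $\tilde r-r=d_j$ and $\tilde c-c=Ad_j$, so $\eta\le\|d_j\|^2/4$. Thus \eqref{b3} gives $\|x_{j+1}-x^*\|\le(\sqrt k+6k)\|d_j\|$. Combining the two estimates proves the claim.
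\end{proof}

\section{Some special cases of \eqref{P}}\label{s6}

\begin{enumerate}
\item \textbf{Classical split problems.} Single-valued continuous monotone mappings $\BB_i$ with $f=g=0$ give the problem of \cite{CGR}. The choice $\BB_1=\BB_2=0$ gives split minimization, and the further choice $f=g=0$ gives split feasibility. Section~\ref{s5} applies to the perturbations of all three, and $k$ does not depend on $\HH_2$, $Q$ or $A$.

\item \textbf{A single multivalued variational inequality.} If $\HH_2=\{0\}$, then every parameter is solvable and $p=p_0+\xi$. In $\R^n$, with probability at least $1-\theta$, the solution mapping is Lipschitz at $p$ with constant $100\,w(C)/(\sigma\theta)$, against all other parameters.

\item \textbf{Monotone games.} Let $C$ be the product of the probability simplices in $\R^m$ and $\R^n$. Then $w(C)\le\sqrt{2\log m}+\sqrt{2\log n}$. For every monotone game on $C$, the constant $k$ thus grows at most like the square root of the logarithm of the number of strategies. For matrix games, bounds polynomial in $m$ and $n$ were obtained in \cite{AS} in a different model, where all entries of the matrix are perturbed.

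\item \textbf{Convex functions.} Let $\varphi$ be a continuous convex function on a separable Hilbert space. Near each point, $\varphi$ coincides with one of the Lipschitz convex functions $\varphi_m=\inf_z(\varphi(z)+m\|\cdot-z\|)$, $m\in\mathbb N$. Apply Theorem~\ref{diff} to $\partial\varphi_m$ and integrate along segments. Almost surely at $r=r_0+\xi$, for $x\in\partial\varphi(r)$,
\[
\varphi(r+Vh)=\varphi(r)+\ip x{Vh}+\tfrac12\ip{Dh}h+o(\|h\|^2)\qquad\text{as }\|h\|\to0.
\]
This is Alexandrov's theorem along the whole Cameron--Martin space.
\end{enumerate}

\end{document}
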